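# The Worst-Case Cost of the Augmented Naive Bayes Constraint Is the Treewidth of the Class Variable's Ancestors

Claude

*Autonomous unpublished manuscript*

## Abstract

An Augmented Naive Bayes classifier (ANB) is a Bayesian network in which the class variable is a parent of every feature. For every true structure with a binary class, we determine up to a constant factor how many parents an ANB needs, in the worst case, to approximate a distribution on that structure.

Let $w$ be the treewidth of the moral graph of the ancestors of the class, and let $d$ be the largest number of feature parents of a feature. Standard arguments show that $\max\{w,d\}$ feature parents give an exact representation, and that $d$ feature parents lose at most one bit of Kullback–Leibler divergence. We prove that, for every structure and every $\beta<1/2$, some strictly positive faithful distribution makes every ANB with at most $\beta(w+1)-1$ feature parents lose at least $\gamma(\beta)>0$ bits, where $\gamma(\beta)\ge 1-4\beta\log^2(1/\beta)$. This rate is optimal up to logarithmic factors. The construction uses features with $2^\Delta$ states, where $\Delta$ bounds the number of children. Eight states suffice if $w$ is reduced by a polylogarithmic factor.

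The loss also affects classification. For $\beta$ small in terms of $\varepsilon$, every structure has a distribution with Bayes error at most $\varepsilon$ on which the best-fitting ANB has error at least $1/2-\varepsilon$, under any parent limit between $d$ and $\beta(w+1)-1$. With $2^{\Delta+3}$ states, exact BDeu learning without a parent limit fails in the same way, with high probability, at every sample size from a polynomial in the size of the true network up to $2^{\Omega(w)}$.

# Chapter 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional probability table for each variable. When one variable is a class and the others are features, the network defines a classifier. Friedman, Geiger, and Goldszmidt (1997) observed that a score based on the joint likelihood can select a structure that neglects the class. They introduced Augmented Naive Bayes (ANB), in which the class has no parents and is a parent of every feature. Sugahara, Uto, and Ueno (2018) and Sugahara and Ueno (2021) learned ANB exactly as a generative model and reported high accuracy. Their method converges to an independence map (I-map) ANB with the fewest parameters.

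Kikuya (2021) and Sugahara, Kishida, Kato, and Ueno (2022) pursued the same target for much larger networks by using conditional independence tests. More recent methods still require the class to have no parents (Sugahara, Kato, Cussens, & Ueno, 2026). Kikuya notes that the ANB constraint introduces redundant parameters and should slow convergence, but does not quantify either effect. The size of these effects decides whether the approach can succeed on a given large network.

The exact version of the question is related to known work. Conditioning on the class turns its ancestors into an undirected model, and triangulating that model gives an exact directed representation (Lauritzen & Spiegelhalter, 1988; Chickering & Meek, 2002). Exact inversions of Bayesian networks were studied by Webb et al. (2018) and by van Oostrum, van Hintum, and Ay (2022). However, a binary class carries only one bit, so one might expect most triangulation edges to be unnecessary for a good approximation.

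Known treewidth lower bounds do not decide this. They concern the running time of inference under complexity assumptions (Chandrasekaran, Srebro, & Harsha, 2008; Kwisthout, Bodlaender, & van der Gaag, 2010), or the size of tractable circuits (Amarilli, Capelli, Monet, & Senellart, 2020; de Colnet & Mengel, 2021). An ANB with few parents can have large treewidth and need not admit tractable inference.

In this paper, we prove that treewidth is necessary even for approximation. The result holds for every true structure and uses no complexity assumption. It is a worst case over the probability tables, for features with sufficiently many states.

- Theorem 3.1 shows that, when the number of parents is a small fraction of the treewidth of the ancestors of the class, every ANB can be forced to lose almost the whole bit.
- Theorem 3.2 shows that the rate in this bound is nearly optimal.
- Theorems 4.1 and 4.2 show that the best-fitting sparse ANB, and exact BDeu learning over an exponentially long range of sample sizes, can be almost as inaccurate as guessing.

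Our construction uses the parity constraints of Tseitin (1968). The new ingredient is to give these constraints rare random charges on a highly connected set of variables. No small group of charges then predicts the class, and no small group is likely to change it.

# Chapter 2. Bayesian Network

## 1. Learning Bayesian Networks

Let $X_0,X_1,\dots,X_n$ be discrete variables, where $X_i$ has $r_i\ge2$ states. The class $X_0$ takes values in $\{0,1\}$, and $\mathbf X=(X_1,\dots,X_n)$ is the feature vector. We write $H$ for entropy, $I$ for mutual information, and $h$ for the binary entropy function. The symbol $\log$ denotes the logarithm to base 2.

Fix a DAG $G^*$ on these variables, called the true structure. A distribution $P$ is *on* $G^*$ if it factorizes according to $G^*$. It is *faithful* if all its conditional independences follow from $G^*$. We call it *regular* if it is strictly positive and faithful.

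**Theorem 2.1** (Meek, 1995). *For a fixed DAG and fixed numbers of states, the parameters that give unfaithful distributions have Lebesgue measure zero.*

Thus every distribution on $G^*$ is a limit of regular distributions on $G^*$.

Suppose that $X_i$ has $q_i$ parent configurations in a candidate structure. In a sample of size $N$, let $N_{ijx}$ count the occurrences of state $x$ with parent configuration $j$, and put $N_{ij}=\sum_xN_{ijx}$. We use equivalent sample size one, as in Kikuya (2021), and put $a_i=1/(r_iq_i)$. The local BDeu score (Heckerman, Geiger, & Chickering, 1995) and the expected a posteriori (EAP) estimate are

$$
B_i=\prod_j\frac{\Gamma(r_ia_i)}{\Gamma(r_ia_i+N_{ij})}\prod_x\frac{\Gamma(a_i+N_{ijx})}{\Gamma(a_i)},
\qquad
\hat\theta_{ijx}=\frac{N_{ijx}+a_i}{N_{ij}+r_ia_i}. \tag{2.1}
$$

The score $B_i$ is also the product, over the observations, of the EAP probability of each observation computed from the preceding ones. Exact learning maximizes $\prod_iB_i$.

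## 2. Bayesian Network Classifier

An ANB structure $G$ is specified by an acyclic choice of feature parent sets $\Pi_1,\dots,\Pi_n$. The class is an additional parent of every feature. We call $G$ a *$k$-ANB* if $|\Pi_i|\le k$ for all $i$.

The model fitted to $P$ has class prior $P(c)$ and class-conditional distributions

$$
Q_c(\mathbf x)=\prod_{i=1}^nP(x_i\mid\pi_i,c), \tag{2.2}
$$

where rows with a parent configuration of probability zero are chosen arbitrarily. The fitted classifier maximizes $P(c)Q_c(\mathbf x)$.

**Definition 2.1.** *The loss of $G$ is the minimum of $\mathrm{KL}(P\|Q)$ over all distributions $Q$ on $G$.*

The fitted model attains this minimum. Hence

$$
\mathrm{Loss}(G)=\sum_{i=1}^nH(X_i\mid\Pi_i,X_0)-H(\mathbf X\mid X_0)
=I(X_0;\mathbf X)+L(G)-J(G), \tag{2.3}
$$

where

$$
L(G)=\sum_{i=1}^nH(X_i\mid\Pi_i)-H(\mathbf X)\ge0,
\qquad
J(G)=\sum_{i=1}^nI(X_i;X_0\mid\Pi_i)\ge0.
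$$

The loss is continuous in $P$, and it vanishes exactly when $G$ is an I-map.

## 3. Ancestral Treewidth

The *family* of a variable consists of the variable and its parents in $G^*$.

**Definition 2.2.** *Let $A$ be the set of features that are ancestors of $X_0$. Let $M$ be the undirected graph on $A$ in which two features are adjacent if both belong to the family of some member of $A\cup\{X_0\}$. The ancestral treewidth $w$ is the treewidth of $M$.*

Let $d$ be the largest number of feature parents of a feature in $G^*$. Let $\Delta$ be the largest number of children that a member of $A$ has in $A\cup\{X_0\}$. Let $G^0$ be the $d$-ANB that keeps the edges of $G^*$ between features.

The following upper bounds are standard.

**Theorem 2.2.** *For every distribution on $G^*$, we have $\mathrm{Loss}(G^0)\le1$, and some $\max\{w,d\}$-ANB has loss zero.*

**Proof:** Replace the table of $X_0$ by its marginal and keep all other tables. This gives a distribution on $G^0$. Its divergence from $P$ is the mutual information between $X_0$ and its parents, which is at most one.

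For each $c$, the distribution $P(\mathbf x_A\mid c)$ is a product of functions on cliques of $M$. Eliminate its variables in an order of width $w$. The conditional distribution of each eliminated variable depends on at most $w$ remaining variables, and the same set works for both values of $c$. Use these sets as parents. The features outside $A$ keep their parents in $G^*$. □

A *bramble* in a graph is a collection of connected vertex sets, any two of which intersect or are joined by an edge. Its *order* is the minimum size of a vertex set that meets all its members.

**Theorem 2.3** (Seymour & Thomas, 1993). *A graph of treewidth $w$ has a bramble of order $w+1$.*

**Theorem 2.4** (Chekuri & Chuzhoy, 2015). *A graph of treewidth $w$ has a subgraph of maximum degree at most three and treewidth $\Omega(w/\mathrm{polylog}\,w)$.*

# Chapter 3. Lower Bound for ANB

In this chapter, we first construct a distribution on an arbitrary true structure. We then bound the loss of every ANB that is sparse in the following sense.

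**Definition 3.1.** *For $0<\beta<1/2$, an ANB is $\beta$-sparse if $|\Pi_i|+1\le\beta(w+1)$ for every feature $X_i$.*

Put $t=w+1$. We assume $\beta t\ge1$, since otherwise there is no $\beta$-sparse ANB.

## 1. Parity network with rare charges

Let $G_A$ be the subgraph of $G^*$ induced by $A\cup\{X_0\}$, and let $E$ be its edge set. Components, cycles, and bridges refer to the underlying undirected graph. This graph is connected, and every vertex of $A$ has an outgoing edge.

Choose a bramble of order $t$ in $M$, and let $W$ be a set of $t$ vertices that meets all its members. We call the vertices of $W$ *marked*.

Fix $\lambda>0$. Give the marked vertices independent binary charges $Z_v$ with

$$
P(Z_v=1)=\frac{1-e^{-\lambda/t}}2,
$$

and put $Z_v=0$ at all other vertices. Sums of bits are taken modulo two.

We generate a bit $F_e$ on every edge. In topological order, each $v\in A$ chooses its outgoing bits uniformly subject to

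$$
\sum_{e\text{ incident with }v}F_e=Z_v. \tag{3.1}
$$

The value of the feature $v$ is the vector of its outgoing bits. Features outside $A$ are constant. The class is $X_0=Y$, where

$$
Y=\sum_{e\text{ entering }X_0}F_e=\sum_{v\in W}Z_v. \tag{3.2}
$$

The second equality follows by summing (3.1) over $A$.

This distribution, which we call the *parity network*, is on $G^*$. Each feature uses at most $2^\Delta$ states. Given all charges, $F$ is uniform on the solutions of (3.1), because the number of choices at each vertex does not depend on earlier choices.

The entropy of a sum of $m$ marked charges is

$$
\varphi(m)=h\!\left(\frac{1-e^{-\lambda m/t}}2\right)
=1-\sum_{\nu\ge1}b_\nu e^{-2\nu\lambda m/t},
\qquad
b_\nu=\frac1{2\nu(2\nu-1)\ln2}. \tag{3.3}
$$

Here $\sum_\nu b_\nu=1$. The series shows that $\varphi$ is increasing and concave on $[0,\infty)$. Define

$$
g(a,b)=\varphi(a)+\varphi(b)-\varphi(a+b).
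$$

Then $g$ is symmetric, nondecreasing in each argument, and at most one. Concavity also gives

$$
g(a,b)\ge\varphi(a)-a\varphi'(b). \tag{3.4}
$$

## 2. Minimum number of parents

We prove three lemmas. The first uses the familiar connectivity of a minimum hitting set of a bramble (Reed, 1997).

**Lemma 3.1.** *Let $S\subseteq A$ satisfy $|S|\le w$, and let $U$ be any set of edges whose tails lie in $S$. Then some component of $G_A-U$ contains at least $t-|S|$ marked vertices.*

**Proof:** Some member of the bramble avoids $S$. All such members lie in one component $K$ of $M-S$, since any two intersect or are adjacent. Thus $S\cup(W\cap K)$ meets the whole bramble, and $|W\cap K|\ge t-|S|$.

Two adjacent vertices of $K$ belong to the family of some vertex $u$. Each of them equals $u$ or has an edge to $u$. These edges are not in $U$, because their tails are outside $S$. Therefore $K$ lies in one component of $G_A-U$. □

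**Lemma 3.2.** *Let $U\subseteq E$ and $e\in E\setminus U$.*

1. *If $e$ is not a bridge of $G_A-U$, then $H(F_e\mid F_U,Y)=1$.*
2. *If deleting $e$ splits a component of $G_A-U$ into parts with $a$ and $b$ marked vertices, then $H(F_e\mid F_U,Y)=g(a,b)$.*

**Proof:** We treat the two cases separately.

1. Choose a cycle through $e$ that avoids $U$. Flipping all bits on this cycle preserves (3.1), and hence preserves the distribution. It fixes $F_U$ and $Y$ and flips $F_e$. Thus $F_e$ is conditionally uniform.

2. Write $Z(K)=\sum_{v\in K}Z_v$, and let $\sigma$ list the values $Z(K)$ over the components $K$ of $G_A-U$. Summing the constraints over a component shows that $(F_U,Y)$ determines $\sigma$.

   Suppose that two charge vectors $z,z'$ give the same $\sigma$. They give the same $Y$, and they differ at an even number of vertices in each component. Pair these vertices within their components and flip the bits along connecting paths in $G_A-U$. This maps the solutions for $z$ bijectively to the solutions for $z'$ and fixes $F_U$.

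   Hence the distribution of $(F_U,Y)$ given $Z$ depends only on $\sigma$. It follows that the distribution of $Z$ given $(F_U,Y)$ equals its distribution given $\sigma$.

   Let $K'$ and $K''$ be the two parts created by deleting $e$. Summing the constraints over $K'$ expresses $F_e$ as $Z(K')$ plus a function of $(F_U,Y)$. By independence of the charges,

$$
H(F_e\mid F_U,Y)=H\bigl(Z(K')\mid Z(K')+Z(K'')\bigr)=g(a,b).\qquad\square
$$

**Lemma 3.3.** *On the parity network, every $\beta$-sparse ANB $G$ satisfies*

$$
\mathrm{Loss}(G)\ge\varphi(t)-\varphi(\beta t)-t\varphi'\bigl((1-\beta)t\bigr). \tag{3.5}
$$

**Proof:** Take a topological order of the features in $G$. Order the edges of $G_A$ by their tails, breaking ties arbitrarily.

For an edge $e$ with tail $X_i$, let $U_e$ be the set of all earlier edges. Let $U'_e\subseteq U_e$ consist of those whose tails belong to $\Pi_i\cup\{X_i\}$. By (2.3) and the chain rule,

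$$
\mathrm{Loss}(G)=\sum_{e\in E}\ell_e,
\qquad
\ell_e=H(F_e\mid F_{U'_e},Y)-H(F_e\mid F_{U_e},Y)\ge0.
$$

Delete the edges in this order and follow one component, beginning with all of $G_A$. Whenever it splits, follow a part with at least as many marked vertices as the other part. Stop when the component has at most $\beta t$ marked vertices. This eventually happens because $\beta t\ge1$.

Write the numbers of marked vertices along these splits as $t=m_0,m_1,\dots,m_p$, and put $u_j=m_{j-1}-m_j$. Then

$$
u_j\le m_j,\qquad m_{j-1}>\beta t,\qquad m_p\le\beta t.
$$

Let $e$ cause the $j$th split. By Lemma 3.2, $H(F_e\mid F_{U_e},Y)=g(u_j,m_j)$. We claim that

$$
H(F_e\mid F_{U'_e},Y)\ge g\bigl(u_j,(1-\beta)t\bigr). \tag{3.6}
$$

There are two cases.

1. If $e$ is not a bridge of $G_A-U'_e$, the left side is one, and (3.6) holds.

2. Otherwise, its endpoints lie in two distinct components of $G_A-(U'_e\cup\{e\})$. Since $U'_e\subseteq U_e$, each of these components contains one part of the $j$th split. Each therefore has at least $u_j$ marked vertices, and together they have more than $\beta t$.

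   The edges of $U'_e\cup\{e\}$ have at most $\beta t$ distinct tails. By Lemma 3.1, some component contains all but at most $\beta t$ marked vertices. It must be one of the two components just considered. Lemma 3.2 and the monotonicity of $g$ give (3.6).

By (3.4) and (3.6),

$$
\ell_e\ge\varphi(m_{j-1})-\varphi(m_j)-u_j\varphi'\bigl((1-\beta)t\bigr).
$$

Sum over the $p$ splits and discard the other terms, which are nonnegative. Since $m_p\le\beta t$ and $\sum_ju_j\le t$, we obtain (3.5). □

These lemmas give the main theorem.

**Theorem 3.1.** *For every $\beta\in(0,1/2)$, there is a constant $\gamma(\beta)>0$ with*

$$
\gamma(\beta)\ge1-4\beta\log^2(1/\beta)
$$

*and the following property. For every true structure $G^*$ whose features have at least $2^\Delta$ states, there is a regular distribution on $G^*$ for which every $\beta$-sparse ANB has loss at least $\gamma(\beta)$.*

**Proof:** The right side of (3.5) depends only on $\beta$ and $\lambda$. Put $y=e^{-2(1-\beta)\lambda}$. By (3.3),

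$$
t\varphi'\bigl((1-\beta)t\bigr)
=\frac{\lambda}{\ln2}\sum_{\nu\ge1}\frac{y^\nu}{2\nu-1}
\le\frac{\lambda}{\ln2}\cdot\frac y{1-y},
$$

while

$$
\varphi(t)-\varphi(\beta t)\ge b_1\bigl(e^{-2\beta\lambda}-e^{-2\lambda}\bigr).
$$

Since $\beta<1-\beta$, the right side of (3.5) is positive for sufficiently large $\lambda$.

Next take $\lambda=\ln(1/\beta)$, and write $\ell=\log(1/\beta)>1$. Then $y\le\beta$, so the derivative term is at most $2\beta\ell$. Equation (3.3) gives $\varphi(t)\ge1-\beta^2$. Also, $(1-e^{-\beta\lambda})/2\le0.35\beta\ell$. The inequality $h(q)\le q\log(e/q)$ therefore gives

$$
\varphi(\beta t)\le0.35\beta\ell(\ell+3)\le1.4\beta\ell^2.
$$

Consequently,

$$
\mathrm{Loss}(G)\ge1-\beta^2-1.4\beta\ell^2-2\beta\ell\ge1-3.9\beta\ell^2. \tag{3.7}
$$

Use the better of the two choices of $\lambda$, and take $\gamma(\beta)$ slightly below the resulting bound. There are finitely many structures, and their losses are continuous in $P$. By Theorem 2.1, a sufficiently close regular distribution has the required property. □

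The theorem also applies to every network in which the class has no parents, since adding edges from the class cannot increase the loss.

**Corollary 3.1.** *Fix $0<\eta<1$, and suppose that the features have at least $2^\Delta$ states. Let $k^*$ be the least $k$ such that every distribution on $G^*$ has a $k$-ANB of loss at most $\eta$. Whenever $\gamma(\beta)>\eta$,*

$$
\max\{d,\ \beta(w+1)-1\}\le k^*\le\max\{d,w\}.
$$

**Proof:** Theorems 2.2 and 3.1 give everything except $k^*\ge d$. For this bound, choose a feature with $d$ feature parents. Make its parents independent fair bits, make the feature their sum, and make all other variables constant. Any $d$ of these $d+1$ bits are independent, so every $(d-1)$-ANB has loss one. □

A suitable $\beta$ exists for every $\eta<1$, and it can be taken arbitrarily close to $1/2$ as $\eta\to0$. In particular, consider any family of structures of bounded degree, with a fixed number $r\ge2^\Delta$ of states per feature. ANBs with polynomially many parameters achieve loss at most $\eta$ for all distributions on this family if and only if $w=O(\log n)$. In that case they also achieve loss zero.

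Theorem 3.1 also limits constraint-based learning. The consistency argument of Kikuya (2021, Theorems 3.1 and 3.2) asserts that the limiting ANB is an I-map, and that it omits every edge whose endpoints can be separated by a set containing the class. If $G^*$ has maximum degree $D$, the second property leaves each feature at most $D^2$ feature neighbours. When $w>2D^2+1$, the two properties therefore cannot both hold for all regular distributions on $G^*$ with $2^\Delta$ states.

## 3. Tightness of the rate

We now show that the term $4\beta\log^2(1/\beta)$ can be improved only by logarithmic factors.

**Theorem 3.2.** *There are a constant $c_0>0$ and an infinite family of true structures of maximum degree three with the following property. For each $\beta\in(0,1/2)$, every distribution on every sufficiently large member has a $\beta$-sparse ANB of loss at most $1-c_0\beta/\log(1/\beta)$.*

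**Proof:** Take a cubic expander, whose treewidth is linear in its size (Grohe & Marx, 2009). Make its vertices source features. For each edge, add a feature whose parents are the two endpoints. Join these edge features by a balanced binary tree directed toward its root $X_0$. Then $M$ contains the expander, so $w=\Theta(n)$.

Partition the features into $m=\lceil n/b\rceil$ blocks of size at most $b$. Let $D_j$ consist of block $j$ and its feature descendants. It is covered by the block and at most $3b$ paths to the root. These paths contain at most $\min\{2^\ell,3b\}$ vertices at depth $\ell$. Hence $|D_j|=O(b\log(2n/b))$.

Let $\bar D_j$ consist of $D_j$, its parents, and the parents of $X_0$. For large $n$, we can choose $b=\Theta(\beta n/\log(1/\beta))$ so that $|\bar D_j|\le\beta(w+1)$ for every $j$.

Write $\mathbf X_{-j}$ for the features outside $D_j$, and consider

$$
P(c)\,P(\mathbf x_{-j})\,P(\mathbf x_{D_j}\mid\mathbf x_{-j},c).
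$$

The features outside $D_j$ form an ancestral set, so their marginal needs at most two parents per feature. The last factor depends only on $\bar D_j$ and the class. Thus this distribution is on a $\beta$-sparse ANB. Its divergence from $P$ is $I(X_0;\mathbf X_{-j})$.

Generate each feature as a function of its parents and an independent random seed. Let $\omega_j$ collect the seeds in block $j$. Then $\mathbf X_{-j}$ is a function of the other seeds $\omega_{-j}$. Independence gives

$$
\sum_jI(X_0;\omega_j\mid\omega_{-j})
\ge\sum_jI(X_0;\omega_j\mid\omega_1,\dots,\omega_{j-1})
=I(X_0;\omega).
$$

For some $j$, therefore, $I(X_0;\omega_{-j})\le(1-1/m)I(X_0;\omega)\le1-1/m$. This proves the bound. □

# Chapter 4. Classification Accuracy

A poor model of the joint distribution can still classify well. In this chapter, we add noise to the class so that the information lost by a well-fitting ANB is the information needed for classification.

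Fix $0<\varepsilon<1/2$. Choose $\beta=\beta(\varepsilon)\in(0,1/2)$ so small that $\xi=4\beta\log^2(1/\beta)$ satisfies

$$
\sqrt{20\xi/\varepsilon^3}+2\xi^{1/4}\le\varepsilon^2/64. \tag{4.1}
$$

Take the features of the parity network with $\lambda=\ln(1/\beta)$. With probability $1-\varepsilon$, set $X_0=Y$. Otherwise, draw $X_0$ independently, with probability $3/4$ of being zero. Call the resulting distribution $P$, and denote its feature marginal by $P_{\mathbf X}$.

This distribution is on $G^*$, and its Bayes error is at most $3\varepsilon/4$. Since $P(Y=0)=(1+\beta)/2$ and $\beta\le\varepsilon/2$,

$$
\frac12+\frac\varepsilon4\le P(X_0=0)\le\frac12+\frac\varepsilon2,
\qquad
P(c\mid\mathbf x)\ge\frac\varepsilon4 \tag{4.2}
$$

for both classes and every $\mathbf x$ in the support.

## 1. Learning with a parent limit

We first prove two lemmas about $P$.

**Lemma 4.1.** *Every $\beta$-sparse ANB $G$ satisfies $\mathrm{Loss}(G)\ge\mathrm{Loss}(G^0)-\xi$. If also $\mathrm{Loss}(G)\le\mathrm{Loss}(G^0)+\xi$, then its fitted distributions satisfy*

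$$
\|P_{\mathbf X}-Q_c\|_1\le\sqrt{20\xi/\varepsilon^3}\qquad(c=0,1).
$$

**Proof:** Write $L=L(G)$ and $J=J(G)$. Equations (2.3) and (3.7), applied with class $Y$, give $\sum_iI(X_i;Y\mid\Pi_i)\le L+\xi$. Revealing whether the class was replaced by noise can only increase mutual information. Therefore

$$
J\le(1-\varepsilon)(L+\xi). \tag{4.3}
$$

The features are generated without reference to the class, so $L(G^0)=0$. Thus

$$
\mathrm{Loss}(G)-\mathrm{Loss}(G^0)\ge L-J\ge-\xi.
$$

Under the additional assumption, $L-J\le\xi$. Together with (4.3), this gives $L\le2\xi/\varepsilon$ and $J\le3\xi/\varepsilon$.

Fix $c$, and put $u_i=P(c\mid\Pi_i)$ and $v_i=P(c\mid X_i,\Pi_i)$. By Bayes' rule,

$$
\mathrm{KL}(P_{\mathbf X}\|Q_c)=L+\sum_i\mathbb E\log(u_i/v_i).
$$

Both $u_i$ and $v_i$ are at least $\varepsilon/4$, and $\mathbb E[v_i\mid\Pi_i]=u_i$. Taylor's theorem therefore gives

$$
\mathbb E\ln(u_i/v_i)\le\frac8{\varepsilon^2}\,\mathbb E(u_i-v_i)^2.
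$$

Pinsker's inequality gives $2\,\mathbb E(u_i-v_i)^2\le(\ln2)\,I(X_i;X_0\mid\Pi_i)$. Hence

$$
\mathrm{KL}(P_{\mathbf X}\|Q_c)\le L+4J/\varepsilon^2\le14\xi/\varepsilon^3.
$$

A second application of Pinsker's inequality completes the proof. □

**Lemma 4.2.** *Let $R_0,R_1$ be distributions with $\|P_{\mathbf X}-R_c\|_1\le\varepsilon^2/64$, and let $1/2+\varepsilon/8<\rho\le1$. Then, with $P$-probability at least $1-\varepsilon/8$,*

$$
\rho R_0(\mathbf X)>(1-\rho)R_1(\mathbf X).
$$

**Proof:** By Markov's inequality, both ratios $R_c(\mathbf X)/P_{\mathbf X}(\mathbf X)$ lie in $[1-\varepsilon/4,1+\varepsilon/4]$, except with probability at most $\varepsilon/8$. The assumption on $\rho$ gives $\rho(1-\varepsilon/4)>(1-\rho)(1+\varepsilon/4)$. □

**Theorem 4.1.** *Let $\beta=\beta(\varepsilon)$. Every true structure $G^*$ whose features have at least $2^\Delta$ states has a regular distribution with the following properties.*

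1. *The Bayes error is at most $\varepsilon$.*
2. *For every $k$ with $d\le k\le\beta(w+1)-1$, every $k$-ANB of minimum loss has a fitted classifier with error at least $1/2-\varepsilon$.*
3. *For each such $k$, exact BDeu learning over $k$-ANBs, with EAP parameters, almost surely has error at least $1/2-\varepsilon$ for all sufficiently large $N$.*

**Proof:** Consider a $\beta$-sparse $G$ with $\mathrm{Loss}(G)\le\mathrm{Loss}(G^0)+\xi$ under $P$. By Lemmas 4.1 and 4.2, its fitted classifier strictly prefers class zero on a subset of the support with probability at least $1-\varepsilon/8$. By (4.2), the errors on this subset have probability at least $1/2-5\varepsilon/8$.

At these feature values, every table entry used by either class has a conditioning event of positive probability. The strict preferences therefore persist under a sufficiently small perturbation of $P$.

Choose a sufficiently close regular distribution $P'$. Since $d\le k$, the structure $G^0$ is a candidate. By continuity, every minimizer under $P'$ satisfies the preceding loss inequality under $P$. This proves (1) and (2).

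Under $P'$, the log BDeu score of $G$ divided by $N$ converges almost surely to $-H(X_0,\mathbf X)-\mathrm{Loss}(G)$. Thus every maximizer eventually has minimum loss. Its EAP parameters converge to the fitted parameters, so the strict preferences again persist. This proves (3). □

In contrast, for $k\ge\max\{w,d\}$, every $k$-ANB of minimum loss is Bayes optimal for every distribution on $G^*$, by Theorem 2.2.

## 2. Exact learning without a parent limit

Without a parent limit, exact learning eventually finds an I-map. We show that it can remain inaccurate for exponentially many observations. Let $s$ be the total number of entries in the probability tables of $G^*$. For bounded degree and a bounded number of states, $s=O(n)$.

We use the following inequalities for independent observations. If $Y_1,\dots,Y_N$ are nonnegative, then (Maurer, 2003)

$$
\Pr\Bigl(\sum_m(\mathbb EY_m-Y_m)\ge u\Bigr)\le\exp\Bigl(-\frac{u^2}{2\sum_m\mathbb EY_m^2}\Bigr).
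$$

If changing one observation changes $f$ by at most $b$, then $\Pr(f-\mathbb Ef\ge u)\le\exp(-2u^2/(Nb^2))$ (McDiarmid, 1989).

**Theorem 4.2.** *Let $\beta=\beta(\varepsilon)$. There is a constant $C=C(\varepsilon)$ with the following property. Every true structure $G^*$ whose features have at least $2^{\Delta+3}$ states has a regular distribution with Bayes error at most $\varepsilon$ such that, for every sample size satisfying*

$$
Cs^4\le N\le2^{\beta(w+1)-5},
$$

*with probability at least $1-\varepsilon$, every BDeu-optimal ANB with EAP parameters has error at least $1/2-\varepsilon$.*

**Proof:** Append an independent fair bit to every feature of $P$. This leaves $L$, $J$, the losses, and (4.2) unchanged, so Lemmas 4.1 and 4.2 still hold. Each feature now uses at most one quarter of its states. Put $\kappa=\lfloor\beta(w+1)\rfloor$ and $\delta=\xi/(4n)$.

**(1) Uniform bounds for local scores.** Fix a feature $X_i$ and any feature parent set $\Pi$. A *cell* is a value $z=(x_i,\pi,c)$. Let $p_z$ and $\hat p_z$ be its true and empirical probabilities. Let $B$ be the local score, and let $V$ be the number of cells that occur in the sample. Define

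$$
\Lambda=\sum_{m=1}^N\log P(x_i^m\mid\pi^m,c^m),
\qquad
T=\sum_z\frac{(\hat p_z-p_z)^2}{\hat p_z+p_z},
$$

where $0/0=0$. We show that each of the following fails with probability at most $\exp(-\delta^2N/(128s))$:

- (a) $\log B\le\Lambda-2V+\delta N$.
- (b) $\Lambda\le-NH(X_i\mid\Pi,X_0)+\delta N$.
- (c) $T\le4V/N+\delta$.
- (d) If $|\Pi|\ge\kappa$, then $V\ge7N/8$.

For (a), consider the successive EAP predictions whose product is $B$. States not yet seen in the current row have equal predictive mass. Delete the mass of the states that $P$ never uses, and multiply the mass of each remaining unseen state by four. The total is still at most one, because at least three quarters of the states are never used. The product of the modified predictions along the sample is $4^VB$. Conditioning on the parent and class columns gives $\mathbb E[4^VB/2^\Lambda]\le1$. Now apply Markov's inequality.

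For (b), the variable $-\log P(X_i\mid\Pi,X_0)$ is nonnegative. Its second moment is at most $2r_i\le2s$, since $p\log^2p\le2$ on $[0,1]$. Apply Maurer's inequality.

For (c), the expectation of the term indexed by $z$ is at most $\min\{2p_z,1/N\}$. The probability that $z$ occurs is at least $\frac12\min\{Np_z,1\}$. Hence $\mathbb ET\le4\,\mathbb EV/N$. The derivative of $(x-p)^2/(x+p)$ in $x$ lies in $[-3,1]$. One observation therefore changes $T-4V/N$ by at most $8/N$. Apply McDiarmid's inequality.

For (d), the appended bits ensure that each cell has probability at most $2^{-\kappa}$. Each observation repeats an earlier cell with conditional probability at most $N2^{-\kappa}\le1/16$. The number of repetitions is thus dominated by a binomial variable, and it exceeds $N/8$ with probability at most $e^{-N/128}$.

**(2) The score of $G^0$.** In (2.1), we have

$$
\frac{\Gamma(a_i+N_{ijx})}{\Gamma(a_i)}\ge\frac{a_i}N\,N_{ijx}!,
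\qquad
\frac{\Gamma(r_ia_i+N_{ij})}{\Gamma(r_ia_i)}\le N_{ij}!.
$$

Since a multinomial probability is at most one, these bounds give $B\ge(a_i/N)^{r_iq_i}2^\Lambda$. Every table of $G^0$ has at most $2s$ entries. Thus its local scores satisfy

$$
\log B\ge\Lambda-2s\log(2sN)\ge\Lambda-\delta N
$$

when $C$ is large. By Chebyshev's inequality, all its feature tables also satisfy $\Lambda\ge-NH(X_i\mid\Pi_i,X_0)-\delta N$, except with probability at most $2sn/(\delta^2N)$.

There are at most $4^n$ pairs $(i,\Pi)$, and $N\ge Csn^3$. For sufficiently large $C$, with probability at least $1-\varepsilon/2$, all the preceding bounds hold and the estimated prior of class zero exceeds $1/2+\varepsilon/8$. We work on this event.

**(3) The selected structure.** Let $\hat G$ be any maximizer, and use the subscript $i$ for the quantities belonging to its parent sets. Comparing its score with that of $G^0$ gives

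$$
\mathrm{Loss}(\hat G)+\frac2N\sum_iV_i\le\mathrm{Loss}(G^0)+\xi. \tag{4.4}
$$

The right side is less than $3/2$, so every $V_i$ is less than $3N/4$. By (d), every parent set has size less than $\kappa$. Hence $\hat G$ is $\beta$-sparse, and both parts of Lemma 4.1 apply. Its first part, (4.4), and (c) give

$$
\sum_iV_i\le\xi N,
\qquad
\sum_iT_i\le4.25\,\xi.
$$

**(4) The estimated parameters.** Each EAP table is the conditional distribution obtained from the smoothed cell probabilities $\tilde p_z=(N\hat p_z+a_i)/(N+1)$. These satisfy $\|\tilde p-\hat p\|_1\le2/N$. The derivative bound used in (c), and the inequality $(\sqrt x-\sqrt p)^2\le(x-p)^2/(x+p)$, give

$$
\sum_i\sum_z(\sqrt{\tilde p_z}-\sqrt{p_z})^2\le4.25\,\xi+6n/N\le5\xi.
$$

Define the squared Hellinger error of a row by

$$
e_i(\pi,c)=\sum_x\Bigl(\sqrt{\hat\theta_i(x\mid\pi,c)}-\sqrt{P(x\mid\pi,c)}\Bigr)^2.
$$

Marginalization does not increase Hellinger distance. By the triangle inequality, replacing the row marginal of $\tilde p$ with that of $p$ at most doubles its distance from $p$. Therefore

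$$
\sum_i\sum_{\pi,c}P(\pi,c)\,e_i(\pi,c)\le20\xi.
$$

By (4.2), $\mathbb E\sum_ie_i(\Pi_i,c)\le80\xi/\varepsilon$ for each fixed $c$. Markov's inequality and (4.1) show that

$$
\sum_ie_i(\Pi_i,c)\le\sqrt\xi\quad\text{for both classes} \tag{4.5}
$$

with $P$-probability at least $1-\varepsilon/8$.

Define a distribution $R_c$ by generating features in a topological order of $\hat G$. Use the EAP row as long as the accumulated error, including that of the current row, is at most $\sqrt\xi$. Afterwards use the rows of $Q_c$. On the event (4.5), $R_c$ equals the learned class-conditional distribution.

Along every path, the squared Hellinger distances between the rows of $R_c$ and $Q_c$ sum to at most $\sqrt\xi$. A pair of rows at squared distance $a$ has affinity $1-a/2$. Backward induction, using $(1-a/2)(1-b/2)\ge1-(a+b)/2$, therefore gives

$$
\sum_{\mathbf x}\sqrt{R_c(\mathbf x)Q_c(\mathbf x)}\ge1-\sqrt\xi/2.
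$$

By the Cauchy–Schwarz inequality, $\|R_c-Q_c\|_1\le2\xi^{1/4}$. Lemma 4.1 and (4.1) now give $\|P_{\mathbf X}-R_c\|_1\le\varepsilon^2/64$.

By Lemma 4.2 and (4.5), the learned classifier predicts zero with probability at least $1-\varepsilon/4$. By (4.2), its error is at least $1/2-3\varepsilon/4$.

**(5) A regular distribution.** The range of $N$ is finite. Choose a regular $P'$ so close to $P$ that their total variation distance is at most $\varepsilon/4$, and the distance between their $N$-sample distributions is at most $\varepsilon/2$ throughout this range. Then $P'$ has all the stated properties. □

## 3. A fixed number of states

Finally, we remove the dependence of the number of states on the degree.

**Theorem 4.3.** *For every true structure, Theorems 3.1, 4.1, and 4.2 hold with $\Delta$ replaced by three and with $w$ replaced, also in Definition 3.1, by some $w'=\Omega(w/\mathrm{polylog}\,w)$. Thus eight states suffice for the first two theorems, and 64 states suffice for the third.*

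**Proof:** Let $M'$ be the subgraph of $M$ given by Theorem 2.4. For each edge of $M'$, choose a vertex $u\in A\cup\{X_0\}$ whose family contains both endpoints. Keep the edge of $G_A$ from each endpoint other than $u$ to $u$. Each feature keeps at most three outgoing edges. If a feature of $A$ keeps none, retain one arbitrary outgoing edge in $G_A$.

By acyclicity, every member of $A$ remains an ancestor of $X_0$. The graph of Definition 2.2 for the retained edges contains $M'$, so its treewidth $w'$ has the required size.

Build the parity network on the retained edges. Lemmas 3.1–3.3 hold with $w'$, the distribution is still on $G^*$, and $L(G^0)=0$. The remaining proofs apply unchanged, with the final perturbations taken on $G^*$. □

# Chapter 5. Conclusion

We showed that the ancestral treewidth governs the worst-case cost of making a binary class variable a root. For every true structure with sufficiently many states, and every fixed tolerance below one bit, the required number of parents is within a constant factor of $\max\{w,d\}$. For bounded degree and a fixed, sufficiently large number of states, approximate ANBs of polynomial size exist for all distributions exactly when $w=O(\log n)$. We also showed that, on some regular distributions, exact BDeu learning of ANB classifies almost at chance over a range of sample sizes that extends to $2^{\Omega(w)}$.

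These results concern ANB learned as a generative model, and the constructed feature tables contain nearly deterministic relations. They do not say that typical tables are difficult. They also do not apply to a classifier that first selects the Markov blanket of the class, which suffices to classify our distributions accurately.

Two questions remain open. The first is whether a comparable lower bound holds for every structure when all features are binary. The second is whether the threshold $1/2$ on $\beta$ in Theorem 3.1 can be raised to one.
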